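# COMPLETE CHOQUET MODELS ON COUNTABLY GENERATED SPACES HAVE ONLY WEIGHTLESS PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Choquet problem is a set of distributions over consequences that is the image, under an act, of the core of a convex capacity. One convex capacity on the integers models every Choquet problem with a compact metric space of consequences. We show that if a convex capacity on a countably generated measure space does this, even just for consequences in $[0,1]$, then every prior in its core is purely finitely additive, i.e. weightless. The obstruction is an explicit family of continuum many problems, each of which has a countably additive model of its own. The proof uses Kazhdan's property (T). Countably additive priors do suffice if one asks only for belief functions, or only for finitely many consequences, or if one gives up countable generation.

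*Key words and phrases.* Convex capacities, descriptive range, finitely additive probabilities, ambiguous choice, submodular couplings, property (T).

## 1. Introduction

In a multiple prior model, a decision maker holds a set $\Pi$ of probabilities on a measure space of states, $(X,\mathcal X)$, and chooses among acts, measurable functions $f$ from $X$ to a space of consequences $\mathbb W$. For the usual preferences, $f$ matters only through the set $f(\Pi)$ of distributions that it induces. Following Stinchcombe [13], we call the class of these sets the **descriptive range** of $\Pi$.

One would like each theory of choice to have a single model whose descriptive range holds all of the theory's problems. For risk, Lebesgue measure on $[0,1]$ will do. For arbitrary closed convex sets of distributions, Dumav and Stinchcombe [6] supply sets of countably additive priors that will do. Between the two lies Schmeidler's [12] theory, in which $\Pi$ is the core of a convex capacity.

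The descriptive ranges of such cores are compared in [13] with those that arise from learning a weightless probability, and their characterization is left open [13, fn. 10]. That paper ends by asking why economic models should contain weightless probabilities at all. The two questions turn out to be connected.

**A necessity result.** Call a convex capacity *Choquet complete* if it models every problem that any convex capacity can model. Such capacities exist on the integers (Theorem 3). Our main result, Theorem 1, is that on a countably generated space *every* prior in the core of such a capacity is weightless. It is not enough to admit some weightless priors, since no prior can have even a small countably additive part. This covers all Polish and Blackwell spaces, and assumes no continuity or regularity of the capacity.

**Where countable additivity suffices.** The conclusion fails if one asks only for the problems given by belief functions (Proposition A). It also fails if one asks only for countably many problems, or only for those with finitely many consequences, or if one allows larger $\sigma$-fields (Proposition C). By [6], it fails if the set of priors need not be the core of a convex capacity.

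**1.1. Capacities and Their Ranges.** A finitely additive probability $p$ is **weightless** if no non-zero countably additive measure $\nu$ satisfies $0\le\nu\le p$ [14]. A **convex capacity** is an increasing $c:\mathcal X\to[0,1]$ with $c(\varnothing)=0$, $c(X)=1$, and $c(E\cup F)+c(E\cap F)\ge c(E)+c(F)$. We work with its **upper probability**, $v(E)=1-c(E^c)$, which is increasing and submodular, hence subadditive.

The **core**, $\mathcal P_c$, is the set of finitely additive probabilities $p\le v$, and its members are the **priors** of $c$. By [11], for bounded measurable $\varphi\geq 0$,

$$\max_{p\in\mathcal P_c}\int\varphi\,dp=\int\varphi\,dv:=\int_0^\infty v(\varphi>t)\,dt.\tag{1}$$

Spaces of consequences are compact metric. As in [13, §3], $f(p)$ is the Borel probability on $\mathbb W$ that gives each continuous $\varphi$ the integral $\int\varphi\circ f\,dp$. The set $f(\mathcal P_c)$ is compact and convex, with support function $\varphi\mapsto\int\varphi\circ f\,dv$. We say that $c$ **models** this set, and write $\mathcal R_{\mathbb W}(c)$ for the class of sets that $c$ models. If $\mathbb W$ is totally disconnected, then $f(\mathcal P_c)$ determines, and is determined by, the numbers $v(f^{-1}(E))$ for clopen $E$.

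A **Choquet problem** is a set modeled by some convex capacity on some measure space. The Choquet problems on $\mathbb W$ form a class $\mathcal K(\mathbb W)$, and $c$ is **Choquet complete** if $\mathcal R_{\mathbb W}(c)=\mathcal K(\mathbb W)$ for every $\mathbb W$. Problems carry the Hausdorff topology derived from weak convergence, which is the topology of pointwise convergence of support functions.

**1.2. Earlier Work.** The closest results concern finite quotients of submodular functions, that is, problems with finitely many consequences. Bérczi, Gehér, Imolay, Lovász, Maga and Schwarcz [4] show that any two increasing submodular functions can be coupled. They deduce that one such function on the integers has all the normalized finite ones as quotients. Bérczi, Borbényi, Lovász and Tóth [3] show that, up to closure, the finite quotients of any increasing submodular function are those of a regular capacity on the Cantor set.

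Theorem 3 is a modest extension of these existence results to infinite spaces of consequences. The new phenomenon is Theorem 1, which finite quotients cannot detect.

The use of property (T) to rule out a separable universal object is borrowed from Ozawa's theorem on von Neumann factors [10] and Hjorth's on orbit equivalence [8]. A pair of capacities has no group action built into it, and most of our work goes into producing one.

**1.3. Rigidity and Separability Intuitions.** The proof plays two facts against each other.

*Separability.* A countably additive measure on a countably generated $\sigma$-field is separable. Among uncountably many acts, two must therefore be close in measure.

*Rigidity.* A convex capacity can encode a measure preserving action of a group. If one convex capacity models two such problems by acts that are close with substantial probability, it yields an almost invariant joint law for the two actions. Property (T) turns this into an invariant joint law. For suitable actions, no invariant joint law has much of its mass near the diagonal.

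**1.4. Outline.** Section 2 gives three examples, the last being the family behind the main result. Section 3 states the general results, and Section 4 discusses them. The longer proofs are in the appendix.

## 2. Three Examples of Convex Capacities

**2.1. Belief Functions.** Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $t\mapsto F_t$ be a measurable map from $[0,1]$ to the non-empty closed subsets of $\mathbb W$. The **belief problem** $\int\Delta(F_t)\,dt$ is the compact convex set with support function $\varphi\mapsto\int\max_{F_t}\varphi\,dt$. These are Choquet's totally monotone problems [5]. They include the sets that [13, Corollary 1.2] obtains from Al-Najjar's [1] model of learning. The following is essentially the classical random set representation.

**Proposition A.** *Let $\Pi$ be the set of countably additive probabilities on $[0,1]^2$ with first marginal $\lambda$. Its lower envelope is a convex capacity that models every belief problem.*

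*Proof.* By the Jankov–von Neumann theorem [9, 18.1], the upper envelope is $v(E)=\lambda(\mathrm{proj}_1E)$, which is submodular. Choose Borel selections $f_n(t)$ that are dense in $F_t$ [9, 12.13]. Partition $[0,1]$ into non-empty intervals $J_1,J_2,\dots$, and set $f(t,u)=f_n(t)$ for $u\in J_n$. Then $\int\varphi\circ f\,dv=\int\max_{F_t}\varphi\,dt$. □

The two coordinates map $\Pi$ onto $\{\lambda\}$ and onto $\Delta([0,1])$. This contradicts [13, Lemma 6], which asserts that countably additive priors on a Blackwell space cannot have both sets in their range and also have a convex lower envelope. The argument there computes the envelope as if all the priors were product measures. Corollary 1.2 gives a valid result of the intended kind.

**2.2. The Triangle.** On $\{0,1,2\}$, let $v$ equal $\frac12$ on singletons and $1$ on larger sets. Suppose that $v=w+w'$, with both summands increasing, submodular and zero at $\varnothing$. Then $w$ inherits the equalities $w(\{i\})+w(\{j\})=w(\{0,1,2\})$ for $i\ne j$, so it gives the three points equal weight. We will use such triangles to carry mass from one place to another.

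We also need the fact that additivity passes to subevents.

**Lemma 1.** *Let $v$ be the upper probability of a convex capacity, and let $A_1,\dots,A_n$ be disjoint events with $v(\bigcup A_i)=\sum v(A_i)$. Then $v(\bigcup A_i')=\sum v(A_i')$ for all events $A_i'\subset A_i$.*

*Proof.* It is enough to replace one set at a time. With $R=\bigcup_{i>1}A_i$, submodularity gives

$$v(A_1'\cup R)\ge v(A_1\cup R)-v(A_1)+v(A_1')=v(A_1')+\sum_{i>1}v(A_i).$$

Subadditivity gives the reverse inequality. □

**2.3. Triangles Along a Group Action.** Let $\Gamma=SL_3(\mathbb Z)$. Fix a finite symmetric generating set $S$ containing the identity $e$, and write $|\gamma|$ for word length. Fix also an element $\tau$ of infinite order.

*2.3.1. The actions.* Let $H$ be the closure of $\Gamma$ in the compact group $SL_3(\mathbb Z_2)$ of 2-adic matrices, and put

$$Y=H\times(\{0,1\}^{\mathbb N})^\Gamma .$$

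This space is compact, metrizable and totally disconnected. For $y=(a,\omega)$, let $\gamma y=(\gamma a,\omega(\,\cdot\,\gamma))$. Let $\xi(y)\in\mathbb T=\mathbb R/\mathbb Z$ be the number with binary digits $\omega(e)$. The function $\xi$ is continuous.

For $\theta\in\mathbb T$, define a probability $\lambda_\theta$ on $Y$ as follows. Choose a representative $b$ of each coset $\langle\tau\rangle b$, and independent uniform variables $U_b\in\mathbb T$. Let $\omega(\tau^jb)$ be the binary digits of $U_b+j\theta$, and let $a$ be independent and Haar distributed.

Right multiplication permutes the cosets and shifts within them, so $\lambda_\theta$ is $\Gamma$-invariant. Its support $Y_\theta$ is therefore invariant too, and by continuity

$$\xi(\tau y)=\xi(y)+\theta\quad\text{for all }y\in Y_\theta.\tag{2}$$

*2.3.2. The problems.* Let $L$ be the disjoint union of $\{0,1\}$ and $S$, and put $W=L\times Y$. The points $(0,y)$ and $(1,y)$ are *vertices*, and each is its own only endpoint. For $s\in S$, the point $(s,y)$ is an *edge*, with endpoints $(0,y)$ and $(1,sy)$. Write $\partial E$ for the set of endpoints of the points of $E$.

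Let $m_\theta$ be one half of the product of counting measure on $L$ with $\lambda_\theta$, so that the vertices have total mass 1. For Borel $E\subset W$, define

$$v_\theta(E)=\inf\{m_\theta(E\setminus A)+m_\theta(\partial A):A\subset E\text{ Borel}\}.\tag{3}$$

This is a measurable version of the rank function of a transversal matroid, and (3) is Edmonds' [7] convolution of a submodular function with a measure.

**Proposition B.** *For each $\theta$:*

1. *$v_\theta$ is the upper probability of a convex capacity. Its core, $K_\theta$, consists of the countably additive probabilities $\mu$ with $\mu(E)\le\min\{m_\theta(E),m_\theta(\partial E)\}$ for all Borel $E$.*
2. *If $\partial E_1,\dots,\partial E_n$ are disjoint, then $v_\theta(\bigcup E_i)=\sum v_\theta(E_i)$.*
3. *For $s\in S$ and Borel $B\subset Y$, put $B^0=\{0\}\times B$, $B^1=\{1\}\times sB$ and $B^2=\{s\}\times B$. Then $v_\theta$ equals $\frac12\lambda_\theta(B)$ on each of these sets, and $\lambda_\theta(B)$ on the union of any two or of all three.*

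*Proof.* Dropping the restriction $A\subset E$ does not change (3), so $v_\theta$ is increasing. For $A\subset E$ and $A'\subset E'$, use $A\cup A'$ and $A\cap A'$ as competitors for $E\cup E'$ and $E\cap E'$. Since $m_\theta$ is additive and $m_\theta(\partial\,\cdot)$ is submodular, $v_\theta$ is submodular.

The choices $A=\varnothing$ and $A=E$ give $v_\theta(E)\le\min\{m_\theta(E),m_\theta(\partial E)\}$. Conversely, any $\mu$ that obeys both bounds is at most $v_\theta$. The first bound forces countable additivity. Part 2 holds because the infimum splits over the $E_i$.

For part 3, let $E$ be one of the three sets or a union of two. There is a measure preserving injection on $E$ that sends each point to one of its endpoints. Hence $m_\theta(\partial A)\ge m_\theta(A)$ for $A\subset E$, and $v_\theta(E)=m_\theta(E)$. The endpoints of the union of all three sets have mass $\lambda_\theta(B)$, which settles the remaining case. Taking $B=Y$ gives $v_\theta(W)=1$. □

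In the problem $K_\theta$, a vertex is drawn at random, and a consequence having that vertex as an endpoint is selected in an unknown way. The decision maker also knows that the resulting density is at most 1. So $K_\theta$ is a belief problem cut down by a likelihood bound.

Fix a homeomorphic embedding of $W$ in $[0,1]$. From here on, each $K_\theta$ is a Choquet problem on $[0,1]$.

## 3. Descriptive Ranges on General Spaces

**3.1. The Necessity of Weightless Priors.**

**Theorem 1.** *Let $c$ be a convex capacity on $(X,\mathcal X)$ that models $K_\theta$ for every $\theta$ in an uncountable set $\Theta\subset\mathbb T$. This holds, with $\Theta=\mathbb T$, if $c$ is Choquet complete.*

1. *If $\mathcal X$ is countably generated, then every prior of $c$ is weightless.*
2. *For arbitrary $\mathcal X$, let $p$ be a prior of $c$ and let $\nu$ be a non-zero finitely additive measure with $0\le\nu\le p$. Every subset of $\mathcal X$ that is dense in the pseudo-metric $\nu(A\triangle B)$ has cardinality at least $|\Theta|$.*

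The theorem rests on the following estimate, which is uniform over state spaces, capacities and acts. Its proof is in the appendix.

**Theorem 2.** *For every $\delta>0$ there is an $\epsilon>0$ with the following property. Let $c$ be a convex capacity on any measure space, with upper probability $v$. If $f(\mathcal P_c)=K_\theta$ and $g(\mathcal P_c)=K_{\theta'}$, where $\theta-\theta'$ is irrational, then*

$$v(|f-g|\le\epsilon)\le\delta .$$

*Proof of Theorem 1.* Cosets of the rationals are countable, so we may assume, without changing $|\Theta|$, that distinct members of $\Theta$ have irrational differences. Let $f_\theta$ model $K_\theta$. Apply Theorem 2 with $\delta=\nu(X)/2$, and partition $[0,1]$ into $n$ intervals of length at most $\epsilon$. Let $A_1^\theta,\dots,A_n^\theta$ be their preimages under $f_\theta$.

Since $\nu\le v$, for $\theta\ne\theta'$ we have

$$\sum_i\nu(A_i^\theta\triangle A_i^{\theta'})\ge\nu(|f_\theta-f_{\theta'}|>\epsilon)\ge\delta .$$

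So $\mathcal X^n$ contains a $\delta$-separated set of cardinality $|\Theta|$, which proves part 2. If $\nu$ were countably additive and $\mathcal X$ countably generated, a countable generating field would be dense. This proves part 1. □

**3.2. Implications for Multiple Prior Models.** The problems that must be omitted are found near every problem.

**Corollary 1.1.** *If a convex capacity on a countably generated space has a prior that is not weightless, then the Choquet problems that it fails to model are dense in $\mathcal K([0,1])$.*

*Proof.* By Theorem 1, the capacity $c$ omits some $K_\theta$. Given $K\in\mathcal K([0,1])$, let $c^*$ be Choquet complete (Theorem 3 below), with acts $f$ and $g$ that model $K$ and $K_\theta$. For $\eta=1/(2n)$, choose $f'$ within $2\eta$ of $f$ and with values in $\{0,2\eta,\dots,1-2\eta\}$. Put $h=f'+\eta g$.

Then $h(\mathcal P_{c^*})\to K$ as $n\to\infty$. Also $g=\psi\circ h$ for a continuous $\psi:[0,1]\to[0,1]$. If $c$ modeled $h(\mathcal P_{c^*})$, composing with $\psi$ would model $K_\theta$. □

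**Corollary 1.2.** *Let $\Pi$ be a set of countably additive probabilities on a countably generated space. If its descriptive range contains $K_\theta$ for uncountably many $\theta$, then its lower envelope is not convex.*

*Proof.* Suppose that the envelope $c$ is convex. If $f(\Pi)=K_\theta$, we may alter $f$ on a set that is null for all of $\Pi$ so that it takes values in $W$. Then $v(f^{-1}(E))=v_\theta(E)$ for clopen $E\subset W$, so $c$ models $K_\theta$. Since $\Pi\subset\mathcal P_c$, this contradicts Theorem 1. □

The Skorohod theorem of [6] also represents convergent sequences of problems by almost surely convergent acts. That part has no analogue for convex capacities on any state space.

**Corollary 2.1.** *There is a sequence $K_n\to K_0$ in $\mathcal K([0,1])$ with the following property. If one convex capacity models each $K_n$ by an act $f_n$, then $\{f_n\to f_0\}$ is null for each of its countably additive priors.*

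*Proof.* Take uncountably many $\theta$ with pairwise irrational differences. Since $\mathcal K([0,1])$ is separable and metrizable, some $K_\theta$ is a limit of a sequence of the others. By Theorem 2 and Fatou's lemma, the event of convergence has probability at most $\delta$ for every $\delta>0$. □

**3.3. Existence, and the Closed Descriptive Ranges.** A non-empty class $\mathcal Q$ of convex capacities on finite sets is **directed** if any two members have the forms $c\circ\phi_1^{-1}$ and $c\circ\phi_2^{-1}$ for a single $c\in\mathcal Q$. This is the common lift property of [3]. Write $\mathcal Q(\mathbb W)$ for the closure of $\bigcup_{c\in\mathcal Q}\mathcal R_{\mathbb W}(c)$.

**Theorem 3.**

1. *For each directed $\mathcal Q$, there is a convex capacity $c$ on $(\mathbb N,2^{\mathbb N})$ with $\mathcal R_{\mathbb W}(c)=\mathcal Q(\mathbb W)$ for every $\mathbb W$.*
2. *For each convex capacity $c$, there is a directed $\mathcal Q$ such that the closure of $\mathcal R_{\mathbb W}(c)$ is $\mathcal Q(\mathbb W)$ for every $\mathbb W$.*
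3. *There is a Choquet complete capacity on $(\mathbb N,2^{\mathbb N})$.*

This characterizes the descriptive ranges of convex capacities up to closure. It also shows that Theorem 1 is not vacuous.

**3.4. The Role of the Hypotheses.** Say that a convex capacity has a **countably additive representation** if it is the lower envelope of a set of countably additive probabilities.

**Proposition C.**

1. *Any set of Choquet problems is modeled by one convex capacity, with a countably additive representation, on the Borel sets of a compact Hausdorff space. If the set is countable, the space can be taken metrizable.*
2. *One convex capacity, with a countably additive representation, on the Borel sets of a compact metric space models all Choquet problems with finitely many consequences.*

Thus, on countably generated spaces, a subfamily of the $K_\theta$ has a convex model with a countably additive representation if and only if the subfamily is countable.

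## 4. Summary and Complements

**4.1. Summary.** On a countably generated state space, four classes of problems can be compared.

| Problems | Model | Complete model with countably additive priors? |
|---|---|---|
| Single distributions | One probability | Yes |
| Belief problems | Totally monotone capacity | Yes |
| Choquet problems | Convex capacity | No: every prior must be weightless |
| Closed convex sets | Set of priors | Yes, by [6] |

**4.2. Comparison and Evaluation.** The benefit credited to weightless probabilities in [13] is that they model certain convex combinations of ignorance. Proposition A shows that countably additive priors already do so, and with a convex capacity. The need for weightless priors appears when a likelihood bound is added to those problems.

A modeler who wants a countably generated state space, a convex capacity and all of the Choquet problems must therefore accept weightless priors. A modeler who finds the costs catalogued in [13, §4.3] too high must give up one of the three.

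**4.3. What Remains Open.** Theorem 1 concerns exact modeling. By Proposition C, a dense set of problems on $[0,1]$ has a countably additive model on a compact metric space. Corollary 1.1 shows that the range of such a model has empty interior, but we do not know whether it must be meager. Nor have we characterized the descriptive ranges that are not closed.

## Appendix A. Proofs

The group $\Gamma=SL_3(\mathbb Z)$ has property (T), which we use in the following form [2, Ch. 1]. There is a $\kappa>0$ such that, for every unitary representation $\pi$ of $\Gamma$ and every vector $\psi$, the orthogonal projection $\psi_*$ of $\psi$ on the invariant vectors satisfies

$$\|\psi-\psi_*\|\le\kappa^{-1}\max_{s\in S}\|\pi(s)\psi-\psi\|.\tag{4}$$

Let $\Gamma$ act diagonally on $Y^2$. Let $D_n\subset Y^2$ be the clopen set of pairs whose sequences $\omega(e)$ have the same first $n$ digits. The norm of a measure is its total variation.

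**Lemma 2.** *Let $\theta-\theta'$ be irrational. Let $\rho$ be a Borel measure of mass at most 1, carried by $Y_\theta\times Y_{\theta'}$, with $\|s\rho-\rho\|\le\zeta$ for all $s\in S$. Then $\rho(D_n)\le2^{2-n}+2\zeta/\kappa^2$.*

*Proof.* Let $\sigma=\sum_\gamma t_\gamma\,\gamma\rho$, with the $t_\gamma$ strictly positive and summable. This measure is quasi-invariant and carried by $Y_\theta\times Y_{\theta'}$. On $L^2(\sigma)$, take the unitary representation

$$\pi(\gamma)\varphi=(\varphi\circ\gamma^{-1})\,(d(\gamma\sigma)/d\sigma)^{1/2}.$$

For $\psi=(d\rho/d\sigma)^{1/2}$, we have $\pi(s)\psi=(d(s\rho)/d\sigma)^{1/2}$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, this gives $\|\pi(s)\psi-\psi\|^2\le\zeta$. By (4), $\|\psi-\psi_*\|^2\le\zeta/\kappa^2$.

The measure $\rho_*=|\psi_*|^2\sigma$ is $\Gamma$-invariant and has mass at most 1. By (2), the law of $\xi(y)-\xi(z)$ under $\rho_*$ is invariant under rotation by $\theta-\theta'$. It is therefore a multiple of Lebesgue measure, and $\rho_*(D_n)\le2^{1-n}$. Finally,

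$$\rho(D_n)\le2\rho_*(D_n)+2\|\psi-\psi_*\|^2.\qquad\square$$

**Proof of Theorem 2.** We first reduce to acts with values in $W$. Let $\mathrm{pr}:[0,1]\to W$ be a Borel nearest point map. Every prior gives $\mathrm{dist}(f,W)$ integral zero, so $v(\mathrm{dist}(f,W)>t)=0$ for all $t>0$. It follows that $\mathrm{pr}\circ f$ also models $K_\theta$. The same holds for $g$, and

$$v(|f-g|\le\epsilon/2)\le v(|\mathrm{pr}\circ f-\mathrm{pr}\circ g|\le\epsilon).$$

So assume that $f$ and $g$ take values in $W=L\times Y$. Write $f=(l,y_f)$, and let $y_g$ be the $Y$-coordinate of $g$. For clopen $E\subset W$, we have $v(f^{-1}(E))=v_\theta(E)$ and $v(g^{-1}(E))=v_{\theta'}(E)$.

Call $B,B'\subset Y$ **apart** if $B\cap\gamma B'=\varnothing$ whenever $|\gamma|\le2$. In that case $L\times B$ and $L\times B'$ have no common endpoint. Proposition B.2 and Lemma 1 now give the following rule.

> **(A)** Let $B_1,\dots,B_k$ be clopen and pairwise apart. If events $A_i$ satisfy $y_f(A_i)\subset B_i$ for all $i$, or $y_g(A_i)\subset B_i$ for all $i$, then $v(\bigcup A_i)=\sum v(A_i)$.

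Fix an integer $N\ge1$ and put $\eta=|S|/N$. Choose a power of 2 so large that no $\gamma\ne e$ with $|\gamma|\le16N$ reduces to the identity modulo it. Let $G$ be the resulting finite quotient of $\Gamma$, and let $q:Y\to G$ be the reduction of the $H$-coordinate. Then $q$ is continuous and $q(\gamma y)=\gamma q(y)$.

For $\alpha\in G$, put $Y_\alpha=q^{-1}(\alpha)$. Give $G$ the metric $d_G(\alpha,\beta)=\min\{|\gamma|:\alpha=\gamma\beta\}$, and define

$$d(x)=d_G\big(q(y_f(x)),q(y_g(x))\big).$$

*Step 1: a thin shell separates near from far.* Let $X_\alpha$ be the preimage under $f$ of the union, over $s\in S$, of the sets $Y_\alpha^0,Y_\alpha^1,Y_\alpha^2$ of Proposition B.3. The endpoints of this union have mass at most $|S|\lambda_\theta(Y_\alpha)$, so $\sum_\alpha v(X_\alpha)\le|S|$.

On $X_\alpha$, the point $q(y_f)$ is within distance 1 of $\alpha$. Hence $d$ is within 1 of $d_G(\alpha,q(y_g))$. If two points of $X_\alpha$ have $d$-values differing by at least 5, their values of $q(y_g)$ are at distance at least 3. Subsets of $G$ at distance at least 3 have preimages under $q$ that are apart. By (A), $v$ is additive over subevents of $X_\alpha$ whose ranges of $d$-values are at mutual distance at least 5.

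This applies to the shells $\{8j<d\le8j+4\}$, $j=0,\dots,N-1$. Summing over shells and over $\alpha$, we find an $r\in\{0,8,\dots,8(N-1)\}$ with

$$\sum_\alpha v\big(X_\alpha\cap\{r<d\le r+4\}\big)\le\eta.\tag{5}$$

Put $\mathrm{Near}=\{d\le r\}$ and $\mathrm{Far}=\{d\ge r+5\}$. The same observation gives, for every event $A\subset X_\alpha$,

$$v(A\cap\mathrm{Near})+v(A\cap\mathrm{Far})\le v(A).\tag{6}$$

*Step 2: joint laws on the near event.* For $x\in\mathrm{Near}$, there is a unique $\gamma(x)$ with $|\gamma(x)|\le r$ and $q(y_f(x))=\gamma(x)\,q(y_g(x))$. Uniqueness follows from the choice of $G$. Put $z(x)=\gamma(x)\,y_g(x)$, so that $q(z)=q(y_f)$, and define the measurable map

$$h=(l,y_f,z):\mathrm{Near}\to L\times Y^2 .$$

Fix $s\in S$. For clopen $C\subset Y^2$, put $C_\alpha=C\cap Y_\alpha^2$, where in this definition $Y_\alpha^2$ is the Cartesian square $Y_\alpha\times Y_\alpha$. As in Proposition B.3, put $C^0=\{0\}\times C$, $C^1=\{1\}\times sC$ and $C^2=\{s\}\times C$. For non-empty $F\subset\{0,1,2\}$, let a superscript $F$ denote the union of the sets with superscripts in $F$. Define

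$$V_F(C)=\sum_\alpha v\big(h^{-1}((C_\alpha)^F)\big).$$

We claim that $V_F$ is finitely additive. Let $\{B_i\}$ be a clopen partition of $Y_\alpha$, and put $B_i^+=\bigcup_{|\gamma|\le r+1}\gamma B_i$. These sets are pairwise apart. Indeed, suppose that $\gamma_1y_1=\gamma\gamma_2y_2$, with $y_1,y_2\in Y_\alpha$, $|\gamma_1|,|\gamma_2|\le r+1$ and $|\gamma|\le2$. Then $\gamma_1^{-1}\gamma\gamma_2$ is trivial in $G$ and has length at most $2r+4\le16N$. It therefore equals $e$, and $y_1=y_2$.

On the event $h^{-1}((B_i\times B_k)^F)$, we have $y_f\in B_i^+$ and $y_g\in B_k^+$. Apply (A) with $y_f$ to group these events by $i$, and then with $y_g$ within each group. This shows that $v$ is additive over every subfamily of them. Any finitely many clopen subsets of $Y_\alpha\times Y_\alpha$ are unions of the rectangles from a sufficiently fine partition, so the claim follows.

By compactness, each $V_F$ extends to a finite Borel measure on $Y^2$. For $i\in L$, let $\rho_i$ be the measure given on clopen sets by

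$$\rho_i(C)=\sum_\alpha v\big(h^{-1}(\{i\}\times C_\alpha)\big).$$

Since $s(C_\alpha)=(sC)_{s\alpha}$, we have

$$V_{\{0\}}=\rho_0,\qquad V_{\{1\}}(C)=\rho_1(sC),\qquad V_{\{2\}}=\rho_s.\tag{7}$$

*Step 3: the triangles force almost invariance.* Write $V=V_{\{0,1,2\}}$, and let $F=\{i,k\}$ have two elements. Proposition B.3 and Lemma 1 give

$$V_{\{i\}}+V_{\{k\}}=V_F\le V.$$

We next compare total masses. Because $q(z)=q(y_f)$, for every non-empty $F'\subset\{0,1,2\}$ we have

$$V_{F'}(Y^2)=\sum_\alpha v\big(\mathrm{Near}\cap f^{-1}((Y_\alpha)^{F'})\big).$$

Let $T_{F'}$ be the same sum with Far in place of Near. By Proposition B.3, $\sum_\alpha v(f^{-1}((Y_\alpha)^{F'}))=1$ whenever $F'$ has at least two elements. Subadditivity with (5), and then (6), give

$$1\le V_F(Y^2)+T_F+\eta,\qquad V(Y^2)+T_{\{0,1,2\}}\le1 .$$

Since $T_F\le T_{\{0,1,2\}}$, each of the three non-negative measures $V-V_{\{i\}}-V_{\{k\}}$ has mass at most $\eta$. Subtracting one from another gives

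$$\|V_{\{0\}}-V_{\{1\}}\|\le2\eta,\qquad\|V_{\{0\}}-V_{\{2\}}\|\le2\eta .$$

These bounds hold for every $s\in S$, including $s=e$. As $S$ is symmetric, (7) yields

$$\|\rho_i-\rho_0\|\le2\eta\quad(i\in L),\qquad\|s\rho_0-\rho_0\|\le4\eta\quad(s\in S).\tag{8}$$

*Step 4: conclusion.* The measure $\rho_0$ has mass at most $\sum_\alpha v_\theta(\{0\}\times Y_\alpha)=\frac12$. It is carried by $Y_\theta\times Y_{\theta'}$, for the following reasons.

- If a clopen $B$ misses $Y_\theta$, then $v(y_f\in B)=0$. Hence $\rho_0(B\times Y)=0$.
- If a clopen $B$ misses $Y_{\theta'}$, so does the clopen set $B'=\bigcup_{|\gamma|\le r}\gamma B$. The event $\{z\in B\}$ lies in the $v$-null event $\{y_g\in B'\}$. Hence $\rho_0(Y\times B)=0$.

Let $E$ be the event that $q(y_f)=q(y_g)$ and $(y_f,y_g)\in D_n$. On $E$ we have $d=0$ and $z=y_g$. By subadditivity, (8) and Lemma 2,

$$v(E)\le\sum_{i\in L}\rho_i(D_n)\le|L|\left(2^{2-n}+\frac{8\eta}{\kappa^2}+2\eta\right).$$

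Choose $N$ and $n$ to make the right side at most $\delta$. These choices, and hence $q$, depend only on $\delta$. By compactness, there is an $\epsilon>0$ such that points of $W$ within $\epsilon$ of each other have the same value of $q$ and the same first $n$ digits of $\omega(e)$. Then $\{|f-g|\le\epsilon\}\subset E$. □

**Proof of Theorem 3.** For part 1, choose a sequence $e_1,e_2,\dots$ in $\mathcal Q$ that is dense, up to relabeling of points, among the members of each cardinality. By directedness, there is a $c_n\in\mathcal Q$, on a finite set $X_n$, that has $e_1,\dots,e_n$ as images. Let $v_n$ be its upper probability.

Identify the disjoint union of the $X_n$ with $\mathbb N$, fix a free ultrafilter $\mathcal U$, and put

$$v(E)=\lim_{\mathcal U}v_n(E\cap X_n).$$

This is the upper probability of a convex capacity $c$. The identity $\int\varphi\,dv=\lim_{\mathcal U}\int\varphi|_{X_n}\,dv_n$ holds for finite valued $\varphi$, and so for bounded $\varphi$ by uniform approximation. By (1), every act satisfies

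$$f(\mathcal P_c)=\lim_{\mathcal U}\,(f|_{X_n})(\mathcal P_{c_n})\in\mathcal Q(\mathbb W).$$

Conversely, any $K\in\mathcal Q(\mathbb W)$ is a limit of problems modeled by the $e_i$. Its distance from $\mathcal R_{\mathbb W}(c_n)$ therefore tends to zero. Choose $f_n:X_n\to\mathbb W$ with $f_n(\mathcal P_{c_n})\to K$, and let $f=f_n$ on $X_n$. Then $f(\mathcal P_c)=K$.

For part 2, let $\mathcal Q$ be the class of finite images of $c$. Common refinements of partitions show that it is directed, and every act is a uniform limit of finite valued acts.

For part 3, we use [4, Theorem 3.3]. It implies that any two increasing submodular functions on finite sets, each equal to 0 at $\varnothing$ and to 1 on its ground set, are the marginals of an increasing submodular function on the product. So the class of all finite convex capacities is directed. Apply part 1 to this class. By part 2, the resulting range contains every Choquet problem. □

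**Proof of Proposition C.** Each compact metric space is the image of the Cantor set under a continuous map with a Borel section. Lifting acts through the section shows that every Choquet problem is a continuous image of one on the Cantor set. For part 1, it is therefore enough to treat a family $(K_i)_{i\in I}$ of problems on the Cantor set.

Let $c^*$ be Choquet complete on $\mathbb N$, with upper probability $v^*$, and let $f_i$ model $K_i$. Put $Z=(\{0,1\}^{\mathbb N})^I$ and $f=(f_i)_{i\in I}$. By the Riesz theorem, each prior of $c^*$ induces a Radon probability on $Z$. Let $\Pi$ be the compact set of these probabilities, and let $v$ be its upper envelope on the Borel sets.

On clopen sets, $v=v^*\circ f^{-1}$ is submodular. For compact $F$, the compactness of $\Pi$ gives

$$v(F)=\inf\{v(E):E\supset F\text{ clopen}\},$$

so $v$ is submodular on compact sets. Now take Borel sets $A,B$, probabilities $\mu,\mu'\in\Pi$, and $\eta>0$. Choose compact $F\subset A$ and $F'\subset B$ that omit less than $\eta$ of $(\mu+\mu')$-mass each. Then

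$$\mu(A\cup B)+\mu'(A\cap B)\le v(F\cup F')+v(F\cap F')+2\eta\le v(A)+v(B)+2\eta .$$

Thus $v$ is submodular on the Borel sets, and the $i$th coordinate models $K_i$. The space $Z$ is metrizable when $I$ is countable.

For part 2, note that the upper probabilities of convex capacities on $\{1,\dots,n\}$ form a polytope. Apply part 1 to the countable family made up of $\{\lambda\}$ and the cores given by the vertices of all these polytopes.

Let $w=\sum_it_iw_i$ be a convex combination of vertices of one polytope, and let $f_i$ be an act with $v\circ f_i^{-1}=w_i$. The act that models $\{\lambda\}$ supplies a partition $(A_j)$ with $v(A_j)=t_j$. By Lemma 1,

$$w_i(F)=\sum_jv(A_j\cap f_i^{-1}(F)).$$

The $j$th summand is increasing and submodular in $F$, with total $t_j$. Since $w_i$ is a vertex, this summand equals $t_jw_i$. Let $f=f_i$ on $A_i$. A second use of Lemma 1 gives $v\circ f^{-1}=\sum_it_iw_i=w$. □
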